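\documentclass[12pt,reqno]{amsart}
\usepackage{mathrsfs,amsmath,amssymb}
\usepackage{fullpage}
\newtheorem{teo}{Theorem}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem*{rem}{Remark}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Ad}{\operatorname{Ad}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{{\bf 1}}

\title[Summing unitary Brownian motions in large representations]{Summing unitary Brownian motions in representations of quasi-exponential dimension: the limiting spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
Fix $k\geq 2$, $t>0$ and $0<\alpha<1/3$, and consider the average of $k$ independent Brownian motions on $U(N)$ at time $t$ and of their inverses. We prove that its largest norm over all non trivial irreducible representations of degree at most $N^{\alpha}$ converges almost surely, as $N\to\infty$, to an explicit constant $\lambda_k(t)<1$. This constant is already the limit in the defining representation. It interpolates between $1$ at $t=0$ and Kesten's value $\sqrt{2k-1}/k$, which is the known limit for Haar unitaries. Consequently, $k$ Brownian gates at any fixed positive time are tensor product expanders of all orders up to $N^\alpha$. More generally, we identify the limit of the largest norm of any fixed polynomial in the Brownian motions over the same representations. Fell's absorption principle fails at finite time, and we replace it by a sharp inequality for sums of free unitary Brownian motions with unitary coefficients.
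\end{abstract}
\maketitle
\tableofcontents

\section{Introduction and Motivation}
\subsection{Sums of random unitaries in quantum information theory}
Let $U=(U^1,\dots,U^k)$ be a tuple in $U(N)$ and let $\pi$ be a unitary representation of this group. The norm of
\begin{equation}\label{Average}
A(\pi(U)):=\frac{1}{2k}\sum_{j=1}^k\left[\pi(U^j)+\pi(U^j)^{\star}\right]
\end{equation}
measures how fast the random walk with steps $(U^j)^{\pm1}$ equidistributes when it is observed through $\pi$. A gap below $1$ on traceless matrices, acted upon by conjugation, defines a quantum expander. A gap in the non trivial components of $U^{\otimes n}\otimes\overline U^{\otimes n}$ defines a tensor product expander of order $n$, and produces approximate unitary designs (\cite{HH}).

If $\pi$ is irreducible with highest weight $\ell_1\geq\dots\geq\ell_N$, we call
\[
|\pi|:=|\ell_1|+\dots+|\ell_N|
\]
its degree. For independent Haar unitaries, the norm of \eqref{Average} tends to Kesten's constant $\sqrt{2k-1}/k$ in a wide range of representations. This was shown by Hastings for the conjugation action (\cite{Has}, see also \cite{Pis}), and by Bordenave and Collins up to degree $c\log N/\log\log N$ (\cite{BC}). Magee and de la Salle reached degree $N^\alpha$ with $\alpha<1/42$, hence dimensions that are quasi-exponential in $N$ (\cite{MS}). Chen, Garza-Vargas and van Handel then improved the exponent to $\alpha<1/3$ (\cite{CGV}).

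In \cite{DH}, Demni and Hamdi built a random quantum state from the sum of $k$ independent unitary Brownian motions $U_t(N)=(U_t^1(N),\dots,U_t^k(N))$ and studied the large size limit $G_t^k$ of this sum. They also raised the problem of finding finite-time counterparts of the theorems of quantum information theory which are based on Haar unitaries. We solve this problem for the spectral gap theorems just recalled. The defining representation is covered by the strong convergence theorem of Collins, Dahlqvist and Kemp (\cite{CDK}). Our concern is to control the other representations, uniformly up to degree $N^\alpha$.

\subsection{What changes at finite time}
The Haar limit does not depend on $\pi$ because of Fell's absorption principle: tensoring free Haar unitaries with arbitrary unitaries leaves all norms unchanged. Free unitary Brownian motions $u^1,\dots,u^k$ at time $t$ lack this property. Even freeness is lost under tensor products. Indeed, the group commutator of $u^1\otimes\overline{u^1}$ and $u^2\otimes\overline{u^2}$ has trace $(2e^{-t}-e^{-2t})^2$, whereas freeness would give $2e^{-2t}-e^{-4t}$.

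Thus the limiting operator now depends on the representation, and infinitely many operators have to be bounded at once. Moreover, the empirical spectral distribution is not the only thing to look at. For example, polynomials in the Brownian motions are vectors for the conjugation action, and they might produce isolated eigenvalues. The analogous issue for left and right multiplications by Haar unitaries is discussed in \cite{HJK}.

\subsection{Main results}
For $x>1$, put $s_t(x):=\log\frac{x+1}{x-1}-\frac{tx}{2}$, and define
\begin{equation}\label{Lambda}
\lambda_k(t):=\inf\left\{\cosh s_t(x)-\frac{k-1}{k}\,\frac{\sinh s_t(x)}{x}\ :\ x>1,\ s_t(x)>0\right\}.
\end{equation}
Our main result (Theorem \ref{Gap}) states that for fixed $k\geq2$, $t>0$ and $0<\alpha<1/3$, almost surely,
\begin{equation}\label{Main}
\lim_{N\to\infty}\ \max_{1\leq|\pi|\leq N^{\alpha}}\|A(\pi(U_t(N)))\|=\lambda_k(t)=\frac1k\|\re G_t^k\|.
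\end{equation}
So the free average of \cite{DH} governs all these representations simultaneously, and the exponent is the one obtained for Haar unitaries in \cite{CGV}. The extremal role of the defining representation is reminiscent of Aldous' conjecture for the symmetric group, proved in \cite{CLR}. The gap $1-\lambda_k(t)$ is positive for every $t>0$, and
\[
1-\lambda_k(t)\sim\frac t2\left(1-\frac1{\sqrt k}\right)^2\quad(t\to0),\qquad
\lambda_k(t)\to\frac{\sqrt{2k-1}}{k}\quad(t\to\infty).
\]
Corollaries \ref{SU} and \ref{Design} give the consequences for $SU(N)$ and for unitary designs of order at most $N^\alpha$.

The limit \eqref{Main} follows from two theorems. The first one (Theorem \ref{Abs}) replaces Fell's principle: unitary coefficients can only decrease the norm of $\re G_t^k$, and the same bound holds for the conjugation action on centred operators. The second one (Theorem \ref{Strong}) holds for the same range of parameters and any fixed non commutative polynomial $Q$. It says that the maximum in \eqref{Main}, with $Q$ in place of $A$, converges to the free tensor norm $\|Q\|_t$ defined in \eqref{Norm} below.

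To prove Theorem \ref{Strong}, we use the polynomial method of \cite{CGTV}, in the quantitative form of \cite{CGV}, and expand the mean spectral distribution in powers of $1/N$. The difficulty is to show that no term of this expansion charges the half-line above $\|Q\|_t$. As in \cite{CGV} we use concentration of measure, but the argument there takes strong convergence at fixed degree as an input, and here it has to be proved. We show that a spectral cut-off selecting outliers would have bounded Dirichlet energy relative to its size. It would then be close to an equivariant polynomial of bounded degree, and invariant theory rules this out.

Section \ref{S2} contains the absorption inequality and Section \ref{S3} the expansion. Outliers are excluded in Section \ref{S4}, and Section \ref{S5} completes the proofs. We write $\Tr$ for the trace, $\tr=\Tr/N$ on $N\times N$ matrices, and $\|Z\|_2^2=\Tr(Z^\star Z)$. The parameters $k\geq 2$ and $t>0$ are fixed throughout.

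\section{An absorption inequality for $G_t^k$}\label{S2}
\subsection{The free tensor model}
We recall from \cite{Bia1,Bia2} some facts about the spectral distribution $\mu_t$ of the free unitary Brownian motion. It has no atoms and is invariant under complex conjugation. Its support is an arc centred at $1$, which is the whole circle $\mathbb T$ when $t\geq4$. Its Herglotz transform satisfies
\begin{equation}\label{Biane}
H_t(z):=\int_{\mathbb T}\frac{1+z\omega}{1-z\omega}\,\mu_t(d\omega),\qquad
\frac{H_t(z)-1}{H_t(z)+1}\,e^{tH_t(z)/2}=z,\quad|z|<1.
\end{equation}
In particular, $H_t(z)>1$ for $0<z<1$, and $x=H_t(z)$ is then equivalent to $z=e^{-s_t(x)}$. Hence \eqref{Lambda} reads
\begin{equation}\label{Lambda2}
\lambda_k(t)=\inf_{0<z<1}\left\{\frac{1+z^2}{2z}-\frac{k-1}{k}\,\frac{1-z^2}{2zH_t(z)}\right\}.
\end{equation}

Let $\vartheta_t:[0,1]\to[-\pi,\pi]$ be the quantile function of the argument under $\mu_t$. It is continuous, so that
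\[
\varphi_t(e^{i\theta}):=e^{i\vartheta_t(|\theta|/\pi)},\qquad|\theta|\leq\pi,
\]
is a continuous map of $\mathbb T$ which sends the uniform measure to $\mu_t$. Let $\F_k$ be the free group on $g_1,\dots,g_k$, and let $(\mathscr A,\tau)$ be its von Neumann algebra, generated by free Haar unitaries $w^1,\dots,w^k$. We realize the free unitary Brownian motions at time $t$ as
\[
u^j:=\varphi_t(w^j),\qquad G_t^k=u^1+\dots+u^k.
\]
They act on $L^2:=L^2(\mathscr A,\tau)$ by left multiplication. They also act on $L^2_0:=L^2\ominus\C\one$ by $(\Ad u^j)\xi=u^j\xi(u^j)^\star$. For integers $a,b,r\geq0$, define a representation of $\F_k$ by
\[
\sigma_{a,b,r}(g_j):=(u^j)^{\otimes a}\otimes(\overline{u^j})^{\otimes b}\otimes(\Ad u^j)^{\otimes r}
\quad\text{on}\quad(L^2)^{\otimes a}\otimes(\overline{L^2})^{\otimes b}\otimes(L_0^2)^{\otimes r},
\]
and set
\begin{equation}\label{Norm}
\|Q\|_t:=\sup_{(a,b,r)\neq(0,0,0)}\|\sigma_{a,b,r}(Q)\|,\qquad Q\in\C[\F_k].
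\end{equation}
We denote by $Q(V)$ the value of $Q$ at a tuple $V$ of unitaries. This agrees with \eqref{Average} when $A=\frac1{2k}\sum_j(g_j+g_j^{-1})$.

\subsection{Unitary coefficients}
\begin{teo}\label{Abs}
Let $v_1,\dots,v_k$ be unitary operators on a Hilbert space $\mathscr K$. Then the operators
\[
\frac1k\sum_{j=1}^k\re(u^j\otimes v_j)\ \text{ on }L^2\otimes\mathscr K,\qquad
\frac1k\sum_{j=1}^k\re(\Ad u^j\otimes v_j)\ \text{ on }L^2_0\otimes\mathscr K
\]
have norm at most $\lambda_k(t)$. Moreover, $\lambda_k(t)$ is the top of the spectrum of $\re G_t^k/k$, and $\|A\|_t=\lambda_k(t)$.
\end{teo}

We shall decompose words according to their first letter, as in the classical norm computations on free groups (\cite{AO,Leh}). The Brownian motion enters through the next lemma.

\begin{lem}\label{Poisson}
Let $u,v$ be commuting unitaries and let $p$ be an orthogonal projection commuting with $v$. Assume that $pu^mp=\left(\int\omega^m\mu_t(d\omega)\right)p$ for all $m\in\mathbb Z$. Then, for $0<z<1$,
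\[
\re(uv)\leq\frac{1+z^2}{2z}-\frac{1-z^2}{2zH_t(z)}\,p.
\]
\end{lem}
\begin{proof}
We first check that
\begin{equation}\label{Max}
\re H_t(z\omega)\leq H_t(z),\qquad\omega\in\mathbb T.
\end{equation}
Let $x=\re H_t(z\omega)$. We may assume $x>1$. Then \eqref{Biane} gives
\[
z=\left|\frac{H_t(z\omega)-1}{H_t(z\omega)+1}\right|e^{tx/2}\geq\frac{x-1}{x+1}\,e^{tx/2}.
\]
The right-hand side increases with $x$ and equals $z$ at $x=H_t(z)$. This proves \eqref{Max}.

Now consider the positive invertible operator
\[
K:=(1-z^2)\left[1+z^2-2z\re(uv)\right]^{-1}=\sum_{m\in\mathbb Z}z^{|m|}u^mv^m.
\]
By the assumptions and \eqref{Max}, $pKp=[\re H_t(zv)]\,p\leq H_t(z)$. Hence $\|K^{1/2}p\|^2\leq H_t(z)$, that is, $K^{1/2}pK^{1/2}\leq H_t(z)$. This means $p\leq H_t(z)K^{-1}$, which is the stated inequality.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Abs}]
The algebra $\mathscr A$ is the free product of the algebras $\mathscr A_j$ generated by $w^j$. Accordingly, $L_0^2$ is spanned by the products $x_1\cdots x_l$, $l\geq 1$, of centred elements of these algebras, consecutive factors coming from different algebras. Let $p_j^0$ be the projection onto the closed span of the products with $x_1\notin\mathscr A_j$. Let $p_j$ be the sum of $p_j^0$ and of the projection onto $\C\one$. Then
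\begin{equation}\label{SumP}
\sum_jp_j\geq k-1\ \text{ on }L^2,\qquad\sum_jp_j^0=k-1\ \text{ on }L_0^2.
\end{equation}
By freeness, both $p_j$ and $p_j^0$ compress $(u^j)^m$ to the scalar $\tau[(u^j)^m]$.

For the first operator, apply Lemma \ref{Poisson} with $u=u^j\otimes1$, $v=\pm1\otimes v_j$ and $p=p_j\otimes1$. Summing over $j$ and using \eqref{SumP} and \eqref{Lambda2}, we bound both this operator and its opposite by $\lambda_k(t)$.

For the second one, let $R_j$ be the right multiplication by $(u^j)^\star$. When $x_1\notin\mathscr A_j$, multiplying $x_1\cdots x_l$ on the right by an element of $\mathscr A_j$ gives a combination of reduced products which still start with $x_1$. So $R_j$ commutes with $p_j^0$. Apply Lemma \ref{Poisson} on $L^2\otimes\mathscr K$ with $u=u^j\otimes1$, $v=\pm R_j\otimes v_j$ and $p=p_j^0\otimes1$. Then sum over $j$ and restrict to $L_0^2\otimes\mathscr K$.

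Each representation in \eqref{Norm} has a tensor factor $u^j$, $\overline{u^j}$ or $\Ad u^j$. The second case reduces to the first by complex conjugation. Therefore $\|A\|_t\leq\lambda_k(t)$.

It remains to prove that the top $e$ of the spectrum of $\re G_t^k$ is at least $k\lambda_k(t)$. Let $\mathcal G$ and $\mathcal G_k$ be the Cauchy transforms of $\re u^1$ and $\re G_t^k$, and put
\[
\omega(y):=\frac yk+\frac{k-1}{k\,\mathcal G_k(y)}.
\]
The additivity of the $R$-transform gives $\mathcal G_k=\mathcal G\circ\omega$ near infinity. This identity extends to the upper half-plane, which $\omega$ maps into itself. On $(e,\infty)$, the function $\omega$ is real analytic, has positive derivative and tends to $+\infty$ at infinity. Suppose it took the value $1$ there. Then $\mathcal G=\mathcal G_k\circ\omega^{-1}$ would extend analytically across $1$, with real values on the real axis. This contradicts $1\in\operatorname{supp}\mu_t$.

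Thus, for every $y>e$, we can write $\omega(y)=(1+z^2)/(2z)$ with $0<z<1$. Then $\mathcal G_k(y)=\mathcal G(\omega(y))=2zH_t(z)/(1-z^2)$, whence
\[
\frac yk=\frac{1+z^2}{2z}-\frac{k-1}{k}\,\frac{1-z^2}{2zH_t(z)}\geq\lambda_k(t).
\]
Letting $y$ decrease to $e$ finishes the proof.
\end{proof}

\begin{rem}
Taking $s_t(x)$ small in \eqref{Lambda} shows that $\lambda_k(t)<1$. For fixed $z\in(0,1)$, $H_t(z)$ decreases to $1$ as $t\to\infty$. So, by \eqref{Lambda2}, $\lambda_k$ is non increasing and tends to
\[
\inf_{s>0}\left(\cosh s-\frac{k-1}{k}\sinh s\right)=\frac{\sqrt{2k-1}}{k}.
\]
For small $t$, realize $u^j$ instead through its free stochastic differential equation, driven by a free additive Brownian motion $X^j$. The Burkholder--Gundy inequality of \cite{BS} gives $\|u^j-\one-iX_t^j\|=O(t)$, so $2(\one-\re u^j)=(X_t^j)^2+O(t^{3/2})$. The free Poisson variable $\sum_j(X^j_t)^2$ has lower edge $t(\sqrt k-1)^2$. Hence
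\[
1-\lambda_k(t)=\frac{t(\sqrt k-1)^2}{2k}+O(t^{3/2}).
\]
\end{rem}

\section{Large size expansion in tensor representations}\label{S3}
We now drop $N$ from the notation $U_t(N)$. The normalization is
\[
dU_t^j=iU_t^j\,dX_t^j-\tfrac12U_t^j\,dt,\qquad U_0^j=\one,
\]
where the $X^j$ are independent Hermitian Brownian motions with $(dX_t^j)M(dX_t^j)=\tr(M)\,dt$.

In this section and the next, we fix $Q\in\C[\F_k]$ of the form $R^\star R$. We assume that the moduli of its coefficients sum to at most $1$, and that its words have length at most $q_0$, with $q_0\geq1$. For $n=a+b\geq1$, let
\[
\rho(V):=V^{\otimes a}\otimes\overline V^{\otimes b}\quad\text{on}\quad\mathscr H_N:=(\C^N)^{\otimes a}\otimes(\overline{\C^N})^{\otimes b}.
\]
Let $\Theta$ be the projection onto the $\rho$-invariant vectors. For $N\geq n$, its rank $d_0$ equals $a!$ if $a=b$ and $0$ otherwise. We study
\[
Y(U):=Q(\rho(U))(\one-\Theta),\qquad U\in U(N)^k.
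\]
It satisfies $0\leq Y(U)\leq\one$ and
\begin{equation}\label{Lip}
\|Y(U)-Y(V)\|\leq nq_0\max_j\|U^j-V^j\|.
\end{equation}
Let $T_q$ denote the Chebyshev polynomials, and put $\Delta_q:=n(q+1)\log[2n(q+1)]$.

\begin{pro}\label{Exp}
For each $(a,b)$ there are linear functionals $\nu_0,\nu_1,\dots$ on $C^\infty([-1,1])$ with the following property. For every smooth $h=\sum_qh_qT_q$, every $J\geq1$ and every $N\geq n$,
\[
\left|\frac{\E\Tr h(Y(U_t))}{N^n}-\sum_{j<J}\frac{\nu_j(h)}{N^j}\right|
\leq\sum_{q\geq0}|h_q|\left(\frac{C(\Delta_q+J)^2}{JN}\right)^J.
\]
The constant $C$ depends only on $t$ and $q_0$.
\end{pro}

We need to know how moments depend on $1/N$. The structure of the differential system below is well known (\cite{Lev,Ceb,DHK}). What matters here is a bound whose exponent is almost linear in the length.

\begin{lem}\label{Entire}
Let $\gamma_1,\dots,\gamma_n\in\F_k$ have total length at most $L$, with $L\geq 1$. There is an even entire function $\Phi$ such that $\Phi(1/N)=\E\prod_i\tr\gamma_i(U_t)$ for all $N$, and
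\[
|\Phi(x)|\leq L^Le^{2tL},\qquad x\in\C,\ |x|\leq1/L.
\]
\end{lem}
\begin{proof}
We may discard empty words and assume that the total length is $L$. Label the letters $z_1,\dots,z_L$. For a permutation $\varsigma$ of $\{1,\dots,L\}$ with $\#\varsigma$ cycles, let $m_\varsigma(t)$ be the expectation of the product, over these cycles, of $\tr(z_iz_{\varsigma(i)}\cdots)$.

In It\^o's formula, each letter contributes $-m_\varsigma/2$. Each pair of letters coming from the same Brownian motion contributes, up to sign, a term with two copies of $dX$. A copy is inserted after the letter for $U^j_t$ and before it for $(U^j_t)^\star$. We have
\[
\tr(M\,dX\,M'\,dX)=\tr(M)\tr(M')\,dt,\qquad\tr(M\,dX)\tr(M'\,dX)=N^{-2}\tr(MM')\,dt.
\]
So a pair contributes one of three terms:
\begin{itemize}
\item $m_\varsigma$, if both copies fall between the same two letters, which happens for at most $L/2$ pairs;
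\item $\pm m_{\varsigma'}$ with $\#\varsigma'=\#\varsigma+1$;
\item $\pm N^{-2}m_{\varsigma'}$ with $\#\varsigma'=\#\varsigma-1$.
\end{itemize}
Thus $m'=(M_0+N^{-2}M_1)m$ and $m_\varsigma(0)=1$, where the matrices $M_0,M_1$ do not depend on $N$. Let $\Phi(x)$ be the relevant coordinate of $e^{t(M_0+x^2M_1)}m(0)$.

Use the norm $\max_\varsigma L^{\#\varsigma}|m_\varsigma|$. The initial vector has norm $L^L$. For $|x|\leq1/L$, the norm of $M_0+x^2M_1$ is at most
\[
\frac L2+\frac L2+\frac{L^2}{2}\max\left(\frac1L,|x|^2L\right)\leq2L.
\]
The bound follows.
\end{proof}

We also use the interpolation inequality of \cite[Proposition 3.1]{CGV}. There is a universal constant $C$ such that every real polynomial $p$ of degree at most $\Delta$ satisfies
\begin{equation}\label{Interp}
\sup_{[0,\delta]}|p|\leq C\sup_{N\in\mathbb N,\ 1/N\leq2\delta}|p(1/N)|,\qquad\delta:=\frac1{24\Delta}.
\end{equation}

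\begin{proof}[Proof of Proposition \ref{Exp}]
Fix $q$ and let $L=q_0n(q+1)$. We have
\[
\Tr T_q(Y(U))=\Tr\left[T_q(Q)(\rho(U))\right]+d_0\left[T_q(0)-T_q(Q(1,\dots,1))\right].
\]
The moduli of the coefficients of $T_q(Q)\in\C[\F_k]$ sum to at most $3^q$, and $N^{-n}\Tr\rho(V)=(\tr V)^a(\tr V^{-1})^b$. Also, $n$ is even whenever $d_0\neq0$. So Lemma \ref{Entire} provides an even entire function $\Psi(x)=\sum_j\nu_{j,q}x^j$ with
\[
\Psi(1/N)=N^{-n}\E\Tr T_q(Y(U_t))\in[-1,1]\quad(N\geq n),\qquad
\sup_{|x|\leq1/L}|\Psi(x)|\leq3^qL^Le^{2tL}+2.
\]
Its Taylor coefficients are real. Choose an integer $\Delta$, with $\max(L,J)\leq\Delta\leq C(\Delta_q+J)$, such that the last bound is at most $e^\Delta$.

Let $p$ be the Taylor polynomial of $\Psi$ of degree $\Delta$. By Cauchy's estimates, $|\Psi-p|\leq1$ for $|x|\leq1/(3L)$. Hence $|p(1/N)|\leq2$ for $N\geq3L$. By \eqref{Interp} and evenness, $|p|\leq C$ on $[-\delta,\delta]$. Bernstein's bound on ellipses then gives $|p(x)|\leq Ce^{\Delta|x|/\delta}$ for all $x\in\C$. With $\varrho:=J\delta/\Delta\leq\delta$, we deduce that $|\Psi|\leq Ce^J$ on the disc $|x|\leq\varrho$. Therefore
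\begin{equation}\label{Coef}
|\nu_{j,q}|\leq Ce^J\varrho^{-j},\qquad j\geq0.
\end{equation}

If $N\varrho\geq2$, we sum \eqref{Coef} over $j\geq J$. If $N\varrho<2$, we use $|\Psi(1/N)|\leq1$ together with $(N\varrho)^{-j}\leq2^{J-j}(N\varrho)^{-J}$ for $0\leq j<J$. In both cases,
\[
\Big|\Psi(1/N)-\sum_{j<J}\nu_{j,q}N^{-j}\Big|\leq\left(\frac{C}{N\varrho}\right)^J=\left(\frac{24C\Delta^2}{JN}\right)^J.
\]
By \eqref{Coef} with $J=1$, $\nu_{j,q}$ grows at most polynomially in $q$. So $\nu_j(h):=\sum_qh_q\nu_{j,q}$ is well defined for smooth $h$, and it remains to sum over $q$.
\end{proof}

\section{Absence of outliers at every order}\label{S4}
In this section $(a,b)$ is fixed, and constants may depend on it. Put $\Lambda:=\|Q\|_t$.

\begin{pro}\label{Support}
If $h$ is smooth and vanishes in a neighbourhood of $[-1,\Lambda]$, then $\nu_j(h)=0$ for all $j\geq0$.
\end{pro}

Three lemmas prepare the proof. From now on, $W=(W^1,\dots,W^k)$ is a tuple of independent Haar unitary matrices, and functions of $W$ are taken componentwise.

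\subsection{Comparison with functions of Haar unitaries}
Let $F:U(N)^k\to\mathbb R$ be $K$-Lipschitz for the distance $\max_j\|U^j-V^j\|$. Under the law of $W$ or of $U_t$,
\begin{equation}\label{Conc}
\mathbb P(|F-\E F|>\epsilon)\leq2e^{-cN\epsilon^2/K^2},
\end{equation}
where $c>0$ depends only on $t$. For $W$, this is in \cite{MM}. For $U_t$, it follows from the logarithmic Sobolev inequality for heat kernels in non negative Ricci curvature (\cite[Chapter 5]{BGL}), applied to the metric $N\Tr(X^\star X)$. The following coupling is of the kind used in \cite{CM,CDK}.

\begin{lem}\label{Couple}
One can couple $U_t$ and $W$ so that $\max_j\|U_t^j-\varphi_t(W^j)\|\to0$ in probability.
\end{lem}
\begin{proof}
We treat each $j$ independently. Let $\theta_1\leq\dots\leq\theta_N$ be the arguments of the eigenvalues of $U_t^j$. The empirical spectral distribution tends to $\mu_t$, and the spectrum tends to $\operatorname{supp}\mu_t$ in Hausdorff distance (\cite{Bia1,CDK}). Since $\vartheta_t$ is continuous, $\max_l|\theta_l-\vartheta_t(l/N)|\to0$.

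Order the arguments $\theta_l'$ of the eigenvalues of a Haar unitary by increasing modulus. Then $\max_l\big||\theta_l'|/\pi-l/N\big|\to0$, so $\max_l|e^{i\theta_l}-\varphi_t(e^{i\theta_l'})|\to0$. Now conjugate the two diagonal matrices by the same independent Haar unitary. The resulting matrices have the required laws, because these laws are invariant under conjugation.
\end{proof}

\subsection{States obtained from Bell pairs}
Match $r$ of the first $a$ legs of $\mathscr H_N$ with $r$ of the last $b$ legs. Identify each matched pair $\C^N\otimes\overline{\C^N}$ isometrically with the matrices, normed by $\tr(M^\star M)^{1/2}$. The Bell state becomes $\one$, and $V\otimes\overline V$ becomes $\Ad V$. For $\zeta\in\C[\F_k]^{\otimes r}$, let $\iota$ be the map $\eta\mapsto\eta\otimes\zeta(W)$ from the $n-2r$ unmatched legs into $\mathscr H_N$. Define the positive functional
\begin{equation}\label{State}
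\phi_N(Z):=N^{2r-n}\Tr(\iota^\star Z\iota).
\end{equation}

Here is its limit. Let $\varphi:\mathbb T\to\mathbb T$ be continuous. Define $\sigma^\varphi$ in the same way as $\sigma_{a-r,b-r,r}$, with $\varphi(w^j)$ in place of $u^j$ and $L^2$ in place of $L_0^2$. If $2r=n$, we restrict $\sigma^\varphi$ to the orthogonal complement of the invariant vector $\one^{\otimes r}$. Let $\xi$ be the projection of $\one^{\otimes(n-2r)}\otimes\zeta(w)$ onto the space of $\sigma^\varphi$.

Since $L^2=\C\one\oplus L_0^2$, the representation $\sigma^{\varphi_t}$ is a direct sum of representations appearing in \eqref{Norm}. Arguing as for \eqref{Lip}, we get
\begin{equation}\label{NormPhi}
\|\sigma^\varphi(Q)\|\leq\Lambda+nq_0\|\varphi-\varphi_t\|_\infty.
\end{equation}

\begin{lem}\label{Weak}
For every continuous function $f$ with $f(0)=0$,
\[
\phi_N\big[f(Y(\varphi(W)))\big]\longrightarrow\langle f(\sigma^\varphi(Q))\xi,\xi\rangle\quad\text{in probability.}
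\]
\end{lem}
\begin{proof}
Let $\gamma\in\F_k$ and $V=\gamma(\varphi(W))$. Then
\[
\phi_N(\rho(V))=(\tr V)^{a-r}(\overline{\tr V})^{b-r}\langle(\Ad V)^{\otimes r}\zeta(W),\zeta(W)\rangle.
\]
By asymptotic freeness (\cite{Voi}), this converges to the same expression in $(\mathscr A,\tau)$.

We next find the limit of $\phi_N(\Theta)$. If $2r<n$, then $\phi_N(\Theta)=O(N^{2r-n})\to0$, because $\Theta$ has bounded rank. If $2r=n$, the range of $\Theta$ is spanned by the $r!$ products of Bell states, indexed by the perfect matchings. Their Gram matrix is the identity up to $O(1/N)$. For a matching other than the chosen one, the scalar product with a tensor product of words in $W$ is $N^{-r}$ times a product of fewer than $r$ traces of unitaries. It is therefore $O(1/N)$, and $\phi_N(\Theta)\to|\langle\zeta(w),\one^{\otimes r}\rangle|^2$.

Since $\rho(V)\Theta=\Theta$, we obtain in both cases $\phi_N(\rho(V)(\one-\Theta))\to\langle\sigma^\varphi(\gamma)\xi,\xi\rangle$. This proves the lemma for polynomials $f$. As $\phi_N(\one)$ is bounded, the general case follows by uniform approximation.
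\end{proof}

\subsection{Equivariant functions of small energy}
A matrix on $\mathscr H_N$ has $2n$ indices. Call \emph{upper} the row indices of the first $a$ legs and the column indices of the last $b$ legs. Call the other $n$ indices \emph{lower}. A \emph{diagram of length at most $D$} consists of a pairing $(x_l,y_l)_{1\leq l\leq n}$ of upper with lower indices, and of elements $\gamma_l\in\F_k$ of length at most $D$. It defines the matrix $B=B(W)$ with entries $\prod_l\gamma_l(W)_{x_ly_l}$. The set $\mathcal B_D$ of these diagrams is finite and does not depend on $N$. We shall use two of its properties.

First, $\Tr(B^\star B')$ is a product of traces of words. There are fewer than $n$ factors if the pairings differ. Otherwise the product is $\prod_l\Tr[(\gamma_l^{-1}\gamma_l')(W)]$. Hence
\begin{equation}\label{Gram}
N^{-n}\Tr(B^\star B')\longrightarrow\delta_{BB'}\quad\text{in probability.}
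\end{equation}

Second, suppose that $r$ pairs of $B$ join two column indices. Then $r$ pairs join two row indices, and $n-2r$ pairs join a row index to a column index. Thus $B=N^r\iota'Z\iota^\star$. Here $\iota,\iota'$ are isometries as in \eqref{State}, associated with tensor products of words, and $Z$ is a unitary map between the spaces of unmatched legs. Write $\phi_{B,N}$ for the state attached to $\iota$. For $0\leq S\leq\one$, we have the two bounds
\[
|\Tr(B^\star S)|\leq N^r\operatorname{rank}(S),\qquad
|\Tr(B^\star S)|\leq N^rN^{(n-2r)/2}\|S\iota\|_2=N^{n-r}\phi_{B,N}(S^2)^{1/2}.
\]
Multiplying them gives
\begin{equation}\label{Overlap}
N^{-n}|\Tr(B^\star S)|^2\leq\operatorname{rank}(S)\,\phi_{B,N}(S^2)^{1/2}.
\end{equation}

Take a basis of $\mathfrak u(N)$ which is orthonormal for $N\Tr(X^\star X)$, and add to it the matrix $i\one$. The resulting family satisfies $\sum X^\star X=2\cdot\one$. Let $\partial$ run over the derivatives at $s=0$ along $W^j\mapsto W^je^{sX}$, for $1\leq j\leq k$ and $X$ in this family. The extra direction serves to give a large energy to powers of the determinant.

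\begin{lem}\label{LowDeg}
Let $S:U(N)^k\to\operatorname{End}(\mathscr H_N)$ be smooth, with $S(VWV^\star)=\rho(V)S(W)\rho(V)^\star$ for all $V\in U(N)$. Let $\operatorname{dist}_D(W)$ be the distance for $\|\cdot\|_2$ from $S(W)$ to the span of $\{B(W):B\in\mathcal B_D\}$. Then
\[
\E[\operatorname{dist}_D(W)^2]\leq\frac2D\,\E\sum_\partial\|\partial S(W)\|_2^2.
\]
\end{lem}
\begin{proof}
Consider one copy of $U(N)$ and an irreducible representation $\pi$ with highest weight $\ell$. Put $m=\sum_i\ell_i$. On the coefficients of $\pi$, the operator $-\sum\partial^2$ acts by the scalar
\[
\frac1N\sum_i\ell_i^2+\frac1N\sum_{i<j}|\ell_i-\ell_j|+m^2.
\]
Now $\sum_{i<j}|\ell_i-\ell_j|\geq\frac12\sum_i|N\ell_i-m|\geq\frac N2(|\pi|-|m|)$, and $m^2\geq|m|$. So this scalar is at least $|\pi|/2$.

Let $S_D$ be the Peter--Weyl projection of $S$ onto the representations of $U(N)^k$ of total degree at most $D$. By the above,
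\[
\E\|S-S_D\|_2^2\leq\frac2D\,\E\sum_\partial\|\partial S\|_2^2.
\]
It therefore suffices to show that $S_D(W)$ lies in the span of the diagrams, for each $W$.

The projection commutes with conjugations, so $S_D$ is equivariant. Its entries are polynomials of degree at most $D$ in the entries of the $W^j$ and $(W^j)^\star$. Hence
\[
S_D(W)=\sum_{\mathbf z}\mathcal L_{\mathbf z}(z_1\otimes\dots\otimes z_l),
\]
where $\mathbf z$ runs over the sequences of $l\leq D$ of these matrices and the maps $\mathcal L_{\mathbf z}$ are linear. Averaging over conjugations, we may take each $\mathcal L_{\mathbf z}$ equivariant. By the first fundamental theorem of invariant theory (see \cite{Pro}), such a map is a linear combination of complete contractions of upper with lower indices. Evaluated at $z_1\otimes\dots\otimes z_l$, a contraction is a product of traces times an element of $\mathcal B_D$.
\end{proof}

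\subsection{Proof of Proposition \ref{Support}}
Assume that the proposition fails. Let $j_0$ be the smallest index such that $\nu_{j_0}(h)\neq0$ for some $h$ as in the statement, and put $d=n-j_0$. Let $\mathcal N(s)$ be the number of eigenvalues of $Y(U_t)$ larger than $s$. We use Proposition \ref{Exp} with $J=j_0+1$, first for smooth majorants of indicator functions and then for this $h$. It yields $\epsilon>0$ and $c>0$ such that, for large $N$,
\begin{equation}\label{Growth}
\E\mathcal N(s)=O(N^d)\ \text{ for every }s>\Lambda,\qquad\E\mathcal N(\Lambda+6\epsilon)\geq cN^d.
\end{equation}

\emph{Step 1: passing to Haar unitaries.} Choose a smooth $\varphi:\mathbb T\to\mathbb T$ with $nq_0\|\varphi-\varphi_t\|_\infty<\epsilon/4$. Put $Y'=Y(\varphi(W))$ and let $\mathcal N'$ be its counting function. Let $y_i$ and $y_i'$ be the ordered eigenvalues of $Y(U_t)$ and $Y'$. By \eqref{Lip} and $\sum_m|m\widehat\varphi(m)|<\infty$, they are Lipschitz functions of $U_t$ and $W$, uniformly in $N$ and $i$. By \eqref{Conc} and a union bound, the event
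\[
\mathcal E:=\left\{|y_i-\E y_i|\leq\epsilon/4\text{ and }|y_i'-\E y_i'|\leq\epsilon/4\text{ for all }i\leq N^n\right\}
\]
fails with probability exponentially small in $N$.

Under the coupling of Lemma \ref{Couple}, $\|Y(U_t)-Y'\|\leq\epsilon/4$ with probability tending to one. Hence $|\E y_i-\E y_i'|\leq3\epsilon/4$ for all $i$ when $N$ is large. So on $\mathcal E$, both $y_i$ and $y_i'$ are within $\epsilon$ of $\E y_i$. Let $M(s)$ be the deterministic number of indices with $\E y_i>s$. On $\mathcal E$, both $\mathcal N(s)$ and $\mathcal N'(s)$ lie between $M(s+\epsilon)$ and $M(s-\epsilon)$. After changing constants, \eqref{Growth} gives $M(\Lambda+2\epsilon)\leq CN^d$ and $M(\Lambda+5\epsilon)\geq cN^d$. Therefore
\begin{equation}\label{Count}
\mathcal N'(\Lambda+3\epsilon)\leq CN^d,\qquad\mathcal N'(\Lambda+4\epsilon)\geq cN^d\qquad\text{on }\mathcal E.
\end{equation}

Let $f:\mathbb R\to[0,1]$ be smooth, equal to $0$ up to $\Lambda+3\epsilon$ and to $1$ from $\Lambda+4\epsilon$ on. The function $S:=f(Y')$ is smooth and equivariant. On $\mathcal E$, it satisfies $\operatorname{rank}(S)\leq CN^d$ and $\|S\|_2^2\geq cN^d$.

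\emph{Step 2: the energy of $S$.} For a matrix-valued function $Z$ of $W$, put $|\nabla Z|=\|\sum_\partial(\partial Z)^\star\partial Z\|^{1/2}$. This is the norm of the column $(\partial Z)_\partial$, so
\[
|\nabla(ZZ')|\leq|\nabla Z|\,\|Z'\|+\|Z\|\,|\nabla Z'|.
\]
It equals $\sqrt2$ when $Z$ is $W^j$, $(W^j)^\star$ or one of their conjugates, acting on one leg. Expanding $\varphi$ in Fourier series, we find $|\nabla Y'|\leq C$, uniformly in $N$ and $W$.

In an eigenbasis of $Y'$, the entry $(\partial S)_{il}$ is $(\partial Y')_{il}$ times the divided difference of $f$ at $(y_i',y_l')$. The latter is bounded by $\|f'\|_\infty$, and it vanishes if both eigenvalues are at most $\Lambda+3\epsilon$. Let $\Pi$ be the spectral projection of $Y'$ above this level. Since $\partial Y'$ is self-adjoint,
\[
\sum_\partial\|\partial S\|_2^2\leq2\|f'\|_\infty^2\Tr\Big[\Pi\sum_\partial(\partial Y')^2\Big]\leq C\mathcal N'(\Lambda+3\epsilon).
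\]
Use \eqref{Count} on $\mathcal E$ and $\mathcal N'\leq N^n$ outside $\mathcal E$. Lemma \ref{LowDeg} then gives
\begin{equation}\label{Dist}
\E[\operatorname{dist}_D^2]\leq CN^d/D,
\end{equation}
where $C$ does not depend on $D$.

\emph{Step 3: the contradiction.} Fix $D$. Let $\mathcal E'$ be the part of $\mathcal E$ on which the Gram matrix of $(N^{-n/2}B)_{B\in\mathcal B_D}$ is at least $1/2$. By \eqref{Gram}, $\mathbb P(\mathcal E')\to1$. On $\mathcal E'$, Pythagoras' theorem and \eqref{Overlap} give
\[
cN^d\leq\|S\|_2^2\leq\operatorname{dist}_D^2+2\sum_{B\in\mathcal B_D}N^{-n}|\Tr(B^\star S)|^2
\leq\operatorname{dist}_D^2+2CN^d\sum_{B\in\mathcal B_D}\phi_{B,N}(S^2)^{1/2}.
\]
By \eqref{NormPhi}, $f$ vanishes on the spectrum of each $\sigma^\varphi(Q)$. So Lemma \ref{Weak} shows that each $\phi_{B,N}(S^2)$, which lies in $[0,1]$, tends to $0$ in probability. Take expectations on $\mathcal E'$, divide by $N^d$ and use \eqref{Dist}. As $N\to\infty$ we obtain $c\leq C/D$, which is false for large $D$. \qed

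\section{The spectral gap and its applications}\label{S5}
\subsection{Uniform convergence of norms}
In the following statements, $\pi$ runs over irreducible representations. Almost sure convergence holds for any joint realization of the matrices of different sizes.

\begin{teo}\label{Strong}
Let $k\geq2$, $t>0$, $0<\alpha<1/3$ and $Q\in\C[\F_k]$. Then, almost surely,
\[
\lim_{N\to\infty}\ \max_{1\leq|\pi|\leq N^\alpha}\|Q(\pi(U_t))\|=\|Q\|_t.
\]
Moreover, for every $\epsilon>0$ and all large $N$, this maximum exceeds $\|Q\|_t+\epsilon$ with probability at most $e^{-N^\alpha}$.
\end{teo}
\begin{proof}
Replacing $Q$ by a multiple of $Q^\star Q$, we may assume that $Q$ is as in Section \ref{S3}. The representations with $1\leq|\pi|\leq N^\alpha$ are exactly the non trivial irreducible components of the representations $\rho$ with $a+b\leq N^\alpha$. So the maximum in the statement is the maximum of $\|Y(U_t)\|$ over these pairs $(a,b)$.

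We begin with the upper bound. Choose $\beta\in(\alpha,1/3)$, then $\eta>0$ such that
\[
\kappa:=1-\beta(3+6\eta+2\eta^2)>0.
\]
Take a cut-off $h\geq0$ which vanishes up to $\Lambda+\epsilon/2$, equals $1$ from $\Lambda+\epsilon$ on, and belongs to a Gevrey class of order in $(1,1+\eta)$. The function $\theta\mapsto h(\cos\theta)$ belongs to the same class, so $|h_q|\leq C\exp(-q^{1/(1+\eta)})$. Consequently,
\[
\sum_q|h_q|(q+1)^x\leq(Cx)^{(1+\eta)x},\qquad x\geq1.
\]
Here and below, constants do not depend on $(a,b)$, $J$ or $N$. Since $\Delta_q\leq C[n(q+1)]^{1+\eta}$, the choice $x=2J(1+\eta)$ gives
\[
\sum_q|h_q|(\Delta_q+J)^{2J}\leq\left(Cn^{1+\eta}J^{(1+\eta)^2}\right)^{2J}.
\]
By Proposition \ref{Support}, all the numbers $\nu_j(h)$ vanish, for every $(a,b)$. Apply Proposition \ref{Exp} with $J=\lceil N^\beta\rceil$. For $n\leq N^\alpha$, we get
\[
\mathbb P(\|Y(U_t)\|>\Lambda+\epsilon)\leq\E\Tr h(Y(U_t))
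\leq N^n\left(\frac{Cn^{2+2\eta}J^{1+4\eta+2\eta^2}}{N}\right)^J\leq N^{N^\alpha}(CN^{-\kappa})^J.
\]
There are at most $(N^\alpha+1)^2$ pairs $(a,b)$, and $\beta>\alpha$. The probability bound follows, and the Borel--Cantelli lemma gives the almost sure upper bound.

For the lower bound, fix $(a,b,r)\neq(0,0,0)$ and $0\leq s<\|\sigma_{a,b,r}(Q)\|$. Put $f(y)=\max(y-s,0)$. The positive operator $f(\sigma_{a,b,r}(Q))$ is not zero. It commutes with right multiplications on the first $a+b$ legs, for which $\one^{\otimes(a+b)}$ is cyclic. Hence it does not annihilate some vector $\one^{\otimes(a+b)}\otimes\zeta(w)$, where $\zeta$ is a tensor product of $r$ non trivial words.

Apply Lemma \ref{Weak} with $\varphi=\varphi_t$ and with $(a+r,b+r)$ in place of $(a,b)$. It shows that $\|Y(\varphi_t(W))\|>s$ with probability tending to one. By Lemma \ref{Couple} and \eqref{Lip}, $\liminf\E\|Y(U_t)\|\geq s$. By \eqref{Conc}, $\liminf\|Y(U_t)\|\geq s$ almost surely. It remains to take the supremum over rational $s$ and over $(a,b,r)$.
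\end{proof}

Together with Theorem \ref{Abs}, the case $Q=A$ yields the main result.

\begin{teo}\label{Gap}
Let $k\geq2$, $t>0$ and $0<\alpha<1/3$. Then, almost surely,
\[
\lim_{N\to\infty}\ \max_{1\leq|\pi|\leq N^\alpha}\left\|\frac1{2k}\sum_{j=1}^k\left[\pi(U_t^j)+\pi(U_t^j)^\star\right]\right\|=\lambda_k(t)<1.
\]
The defining representation alone has the same limit.
\end{teo}
\begin{proof}
The limit is $\|A\|_t=\lambda_k(t)$. For the last assertion, use the lower bound in the previous proof with $(a,b,r)=(1,0,0)$, and recall that $\|\sigma_{1,0,0}(A)\|=\lambda_k(t)$.
\end{proof}

\subsection{The special unitary group and unitary designs}
On $SU(N)$, the restriction on the degree can be replaced by one on the dimension. We normalize the Brownian motions $V_t^j$ on $SU(N)$ by $U_t^j=e^{i\theta_j/N}V_t^j$, where $\theta_j=\Tr X_t^j$ is a centred Gaussian variable of variance $t$.

\begin{cor}\label{SU}
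Let $k\geq 2$, $t>0$ and $0<\alpha<1/3$. The maximum of $\|A(\pi(V_t))\|$ over the non trivial irreducible representations of $SU(N)$ of dimension at most $\exp(N^\alpha)$ converges almost surely to $\lambda_k(t)$.
\end{cor}
\begin{proof}
Fix $\beta\in(\alpha,1/3)$. By \cite[Corollary 2.2]{MS}, for large $N$ each of these representations is the restriction of a representation $\pi$ of $U(N)$ with $1\leq|\pi|\leq N^\beta$. Moreover, $\|\pi(U_t^j)-\pi(V_t^j)\|\leq N^{\beta-1}|\theta_j|$, which tends to $0$ almost surely. Theorem \ref{Gap} gives the upper bound, and the defining representation gives the lower bound.
\end{proof}

Once the gates $U_t^1,\dots,U_t^k$ have been sampled, consider the quantum channel on $n$ copies of $\C^N$ given by
\[
\Phi_n(M):=\frac1{2k}\sum_{j=1}^k\sum_{V=(U_t^j)^{\pm1}}V^{\otimes n}M(V^\star)^{\otimes n}.
\]
Let $\Phi_n^{\rm Haar}$ be the corresponding average over a Haar distributed $V$.

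\begin{cor}\label{Design}
Let $k\geq 2$, $t>0$, $0<\alpha<1/3$ and $\lambda_k(t)<\lambda<1$. For large $N$, with probability at least $1-e^{-N^\alpha}$, one has for all $n\leq N^\alpha$ and $m\geq1$:
\[
\|\Phi_n^m-\Phi_n^{\rm Haar}\|_{2\to2}\leq\lambda^m.
\]
In particular, a product of $m$ gates drawn independently and uniformly from $\{(U_t^j)^{\pm1}\}$ is then a $\delta$-approximate unitary $n$-design in diamond norm as soon as
\[
m\geq\frac{n\log N+\log(1/\delta)}{\log(1/\lambda)}.
\]
\end{cor}
\begin{proof}
With $a=b=n$, the map $\Phi_n^m-\Phi_n^{\rm Haar}$ is $[A(\rho(U_t))(\one-\Theta)]^m$. Apply Theorems \ref{Abs} and \ref{Strong} with an exponent in $(\alpha,1/3)$. For the last assertion, the diamond norm of a map on $N^n\times N^n$ matrices is at most $N^n$ times its $2\to2$ norm.
\end{proof}

\section{Concluding remarks}
Some restriction on the degree is necessary in Theorem \ref{Gap}. The determinant has degree $N$, and in this representation \eqref{Average} equals $\frac1k\sum_j\cos\theta_j$. This exceeds any given $\lambda<1$ with a positive probability which does not depend on $N$. We do not know whether the theorem remains true for $1/3\leq\alpha<1$.

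The constant $\lambda_k(t)$ is exact when all the representations of degree at most $N^\alpha$ are allowed. Corollary \ref{Design} involves only those which are trivial on the centre of $U(N)$, and we do not claim that the constant is optimal for this smaller family.

Finally, Theorem \ref{Strong} applies to the non symmetric sum $g_1+\dots+g_k$, whereas Theorem \ref{Abs} only controls its real part. We leave open whether $\|g_1+\dots+g_k\|_t=\|G_t^k\|$. By \cite{DH}, a positive answer would express the corresponding limit through the upper edge of the free Jacobi process associated with a projection of trace $1/k$.

\end{document}
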